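# Minimal p-Clan Networks: The Exact Number of Edges

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We determine, for every $N$ and $p$, the least number of edges in a digraph of order $N$ and diameter at most $p$. Safaei and Sergienko proposed a formula for this number in their study of correspondent banking networks, but it does not hold in general. A classical bound of Goldberg gives the answer for even $p$. For odd $p$ it falls short by an amount linear in $N$. We prove that for odd $p\ge3$ and $N\ge p+2$ the minimum is $N-1+\lceil 2(N-2)/(p-1)\rceil$, with exactly one family of exceptions. When $p\equiv1\pmod 6$ and $N=2p+1$, one more edge can be saved, and the optimal digraph is unique. As a consequence, we obtain the least diameter of a strongly connected digraph with any given numbers of vertices and edges.

## 1. INTRODUCTION

A *$p$-Clan* is a strongly connected digraph of diameter at most $p$. In a correspondent banking (CB) network, it models a group of banks in which a payment can travel from any member to any other in at most $p$ transfers. We write $m^*(N,p)$ for the least number of edges in a $p$-Clan of order $N$.

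### 1.1. The Aim of the Work

The number $m^*(N,p)$ limits how far a network can be pruned before some route becomes too long. Safaei and Sergienko [1] use it for this purpose. Their principal quantitative result, Theorem 5, asserts that

$$m^*(N,p)=\begin{cases}(1+2/p)(N-1)&\text{if } p\mid 2(N-1),\\ 2N-p&\text{otherwise.}\end{cases}\tag{1}$$

The right-hand side can be either too small or too large, as Section 4 shows. Our aim is to find the true value for all parameters.

### 1.2. Literature Review

The problem goes back to Bratton [2] and was publicized by Berge [3]. Bratton's conjecture was that *flowers*, which are directed cycles sharing a single vertex, minimize the diameter for given numbers of vertices and edges. Goldberg [4] proved that a $p$-Clan with $N$ vertices and $m$ edges, other than a cycle, satisfies

$$m\ge N-1+\left\lceil\frac{2(N-1)}{p}\right\rceil.\tag{2}$$

Flowers attain (2) for even $p$. Hirschberg and Wong [5] treated this problem and two related ones, with constructions shown to be optimal in some cases and asymptotically optimal in others. Dawes and Meijer [6] also studied arc-minimal digraphs of given diameter.

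To our knowledge, (2) is the best general lower bound proved so far. For odd $p$, it differs from the size of the best flower by $2N/(p(p-1))+O(1)$. Flowers are sometimes said to be optimal for all parameters, for example in [7] with reference to [5]. This cannot hold without qualification: a 7-Clan of order 15 can have 18 edges, whereas a flower needs 19.

The original texts of [2–6] were not consulted in full, and the account above relies on recollection, abstracts and later citations. None of our proofs depends on those works.

### 1.3. Contribution

We close the gap for every odd $p$ and every $N$, with no assumption that either is large. Theorem 1 gives the exact value of $m^*(N,p)$. Its main ingredient is Theorem 2, which shows that the only digraphs that beat the flowers are uniform subdivisions of the complete digraph on three vertices.

The new results are the lower bound for odd $p$ and the classification of its exceptions. We claim no novelty for the even case or for the constructions. The exceptional digraphs attain equality in (2) and may well have been noticed in that connection.

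### 1.4. Methodology

We unfold the digraph into a rooted tree with $m-N+1$ leaves. Bounding the size of a digraph through the leaves and depth of such a tree is a classical idea, and it leads to estimates of the strength of (2).

For odd $p$, each branch at the root may carry one edge more than our target permits. We show that if two branches do so, the routes between them force short terminal paths elsewhere in the tree. A charging argument then shows that these paths cancel the surplus.

### 1.5. Assumptions and Structure of the Paper

Digraphs are finite and unweighted, with no loops or parallel edges unless stated otherwise. Two opposite edges are allowed. Paths and distances are directed.

Section 2 gives the definitions and constructions. Section 3 contains the theorems and their proofs. Section 4 compares the result with earlier values, and Section 5 concludes. Appendix A covers the known even case.

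## 2. NETWORK DESIGN AND DEFINITIONS

Let $D$ be a strongly connected digraph with $N\ge2$ vertices and $m$ edges.

***Cycle Rank***: the number $r=m-N+1$. We have $r\ge1$, with equality exactly when $D$ is a cycle.

***Flower***: a union of $r$ cycles that share one hub and are otherwise disjoint. If the cycles have $q_1,\dots,q_r\ge1$ vertices besides the hub, then $N=1+\sum q_i$ and $m=N-1+r$. For $r\ge2$ the diameter is $\max_{i\ne j}(q_i+q_j)$.

***Subdivided Triangle*** $\Delta_a$: the complete digraph on three vertices, with each of its six edges replaced by a path of length $a$. It has $6a-3$ vertices, $6a$ edges and cycle rank 4. Its diameter is at most $(a-1)+a+(a-1)=3a-2$.

For the remaining definitions, let $D$ be a $p$-Clan with $r\ge2$.

***Fork***: a vertex of out-degree at least two. Forks exist because $m>N$.

***Channel***: a walk of positive length from a fork (its *tail*) to a fork (its *head*) whose interior vertices have out-degree one. By strong connectivity, each edge leaving a fork begins exactly one channel, and the interior vertices of a channel are distinct. The head may equal the tail, and different channels may merge.

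***Long Channel***: a channel of the maximum length, which we denote by $a$. Other channels are *short*. We let $Z$ be the set of heads of long channels. A fork is *pure* if all channels leaving it are long. We put

$$h=p+2-a.$$

***Unfolding*** $T(e)$: let $e=x_0x_1\dots x_a$ be a long channel, and let $z=x_a$. If $y$ is not an interior vertex of $e$, then $\operatorname{dist}(x_1,y)=a-1+\operatorname{dist}(z,y)$. Hence $\operatorname{dist}(z,y)\le h-1$. A shortest path from $z$ to $y$ avoids the interior of $e$, since otherwise it would return to $z$.

Choose a shortest-path tree rooted at $z$ on the vertices not interior to $e$, and append the path $x_0\dots x_{a-1}$. This gives a spanning tree of $D$, whose edges we call *tree edges*. For each of the $r$ non-tree edges $(x,y)$, attach to $x$ a new leaf, regarded as a copy of $y$. The resulting rooted tree is $T(e)$.

The edges of $T(e)$ correspond bijectively to those of $D$, and each vertex of $D$ keeps its out-degree. So $T(e)$ has $m$ edges and exactly $r$ leaves. We write $t(x)$ for the depth of $x$ in $T(e)$.

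***Nodes and Links***: the *nodes* of $T(e)$ are its forks and leaves. A *link* is a downward path from a fork $v$ to the next node, and that node is a *child* of $v$. A link is *terminal* if it ends in a leaf. A *bottom fork* is a fork all of whose children are leaves.

Each link is an initial part of a channel, which we call *its channel*. This gives a bijection between the links and the channels leaving a given fork. Thus every link has length at most $a$. A link that is not terminal, or that has length $a$, is a whole channel. In particular, $e$ is a terminal link.

***Special and Ordinary Nodes***: the leaf of $e$ and the nodes above it are *special*. All other nodes are *ordinary*. The last edge leading to an ordinary leaf does not start in the interior of $e$. Therefore

$$t(c)\le h\quad\text{for every ordinary leaf }c.\tag{3}$$

***Branch***: a link from the root to a child $c$, together with everything below $c$. The branch is special or ordinary according as $c$ is. Exactly one branch is special.

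## 3. NETWORK ANALYTICS

We first state the exact formula and reduce it to a bound for odd diameter. We then prove that bound through a series of lemmas.

### 3.1. Inferences on Minimal p-Clan Digraphs

Clearly $m^*(N,1)=N(N-1)$, and a cycle gives $m^*(N,p)=N$ for $2\le N\le p+1$. The following theorem covers all other cases.

**Theorem 1:** Let $p\ge2$ and $N\ge p+2$. Then

$$m^*(N,p)=\begin{cases}N-1+\left\lceil\dfrac{2(N-1)}{p}\right\rceil&\text{if }p\text{ is even},\\[2mm] N+3&\text{if }p\equiv1\ (\mathrm{mod}\ 6)\text{ and }N=2p+1,\\[1mm] N-1+\left\lceil\dfrac{2(N-2)}{p-1}\right\rceil&\text{otherwise.}\end{cases}$$

In the second case, $\Delta_{(p+2)/3}$ is the only optimal digraph up to isomorphism.

**Theorem 2:** Let $p=2q+1\ge3$, and let $D$ be a $p$-Clan of order $N$ and cycle rank $r\ge2$. Then

$$N\le rq+2,$$

unless $3\mid p+2$ and $D\cong\Delta_{(p+2)/3}$.

**Proof of Theorem 1, given Theorem 2:** Put $q=\lfloor p/2\rfloor$. A cycle of order $N$ has diameter $N-1>p$, so every $p$-Clan of order $N$ has $r\ge2$.

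Let $p$ be even. The lower bound is (2), which is proved in Appendix A. To attain it, split $N-1$ into $\lceil(N-1)/q\rceil$ positive parts of size at most $q$ and take the corresponding flower.

Let $p$ be odd. Split $N-2$ into $\lceil(N-2)/q\rceil$ positive parts of size at most $q$, and add one to one part. The corresponding flower is a $p$-Clan of order $N$. By Theorem 2, the only possible $p$-Clan of order $N$ with fewer edges is $\Delta_{(p+2)/3}$. This requires $p\equiv1\pmod6$ and $N=2p+1=4q+3$. For these parameters, $\Delta_{(p+2)/3}$ is a $p$-Clan with $N+3$ edges, while the flower has $N+4$. $\square$

### 3.2. Inferences on Digraphs of Odd Diameter

This subsection proves Theorem 2. Put $K=q+1$, so that $p+2=2K+1$. Since $m=N-1+r$, the inequality to be proved is $m\le rK+1$. We suppose throughout that

$$m\ge rK+2,\tag{4}$$

and show that $D\cong\Delta_a$ with $3a=p+2$. Lemmas 1–3 apply to every unfolding $T(e)$.

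**Lemma 1:** We have $a\le K$.

**Proof:** The tail of $e$ is a fork. So every edge of $T(e)$ outside $e$ lies on the path from the root to one of the $r-1$ ordinary leaves. By (3),

$$m\le a+(r-1)h=(r-1)(p+2)-(r-2)a.\tag{5}$$

If $a\ge K+1$, the right-hand side is at most $(r-1)(2K+1)-(r-2)(K+1)=rK+1$, contrary to (4). $\square$

Set $\delta=K-a\ge0$ and $b=2\delta+1$. These numbers do not depend on $e$, and

$$h=a+b=K+\delta+1,\qquad 2a+b=p+2.$$

For a node $v$, let $E(v)$ and $L(v)$ be the numbers of edges and leaves in the subtree rooted at $v$. For a leaf, $E(v)=0$ and $L(v)=1$. Define

$$\varphi(v)=t(v)+E(v)-K\,L(v).$$

For a child $c$ of $v$, put $g(c)=\varphi(c)-t(v)$. Counting edges and leaves gives $\varphi(v)=t(v)+\sum_c g(c)$. Thus, for any chosen child $c$ of $v$,

$$\varphi(v)=\varphi(c)+\sum_{c'\ne c}g(c'),\tag{6}$$

where the sum runs over the other children of $v$. At the root,

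$$m-rK=\varphi(z)=\sum_{c\text{ child of }z}\varphi(c).\tag{7}$$

If a leaf $c$ ends a link of length $\ell$, then

$$g(c)=\ell-K\le-\delta,\qquad\text{and}\qquad \varphi(c)=t(c)-K\le\delta+1\ \text{ if }c\text{ is ordinary}.\tag{8}$$

**Lemma 2:** Every fork $v\ne z$ satisfies $\varphi(v)\le1$, and each of its children $c$ satisfies $g(c)\le0$.

**Proof:** We use induction from the leaves upward. A leaf child has $g(c)\le0$ by (8). A fork child has $g(c)\le1-t(v)\le0$ by induction.

If $v$ has a fork child $c$, then (6) gives $\varphi(v)\le\varphi(c)\le1$. Otherwise $v$ has at least two leaf children. Choosing an ordinary one in (6) gives $\varphi(v)\le(\delta+1)-\delta=1$. $\square$

Call a fork $v\ne z$ *tight* if $\varphi(v)=1$. Call a branch *tight* if its first link ends in a tight fork. A leaf child of $z$ has $\varphi=g\le0$, and $\varphi$ takes integer values. Hence (4), (7) and Lemma 2 give the following fact.

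**(A)** *Every unfolding has at least two tight branches, and so at least one ordinary tight branch.*

**Lemma 3:** Let $v$ be a tight fork.

(a) Every fork below $v$ is tight.

(b) If $t(v)\ge2$, then $v$ has exactly two children, and both are leaves.

(c) If $v$ is an ordinary bottom fork, then $t(v)=b$ and all links leaving $v$ have length $a$. In particular, $v$ is pure.

(d) Every leaf child of $v$ has depth at least $h$. The link to it has length $a$, except possibly when exactly two links leave $v$ and the other one is $e$.

**Proof:** Suppose first that $v$ is a bottom fork with $d\ge2$ children. For every ordinary child $c$, (6) and (8) give

$$1=\varphi(c)+\sum_{c'\ne c}g(c')\le\delta+1-(d-1)\delta\le1.$$

Equality holds throughout. So $t(c)=h$, the links to all other children have length $a$, and $\delta=0$ if $d\ge3$.

If $v$ has at least two ordinary children, it follows that all its links have length $a$ and that $t(v)=h-a=b$. This applies when $v$ is ordinary. It also applies when $d\ge3$, and then $t(v)=b=1$. In the remaining case, the children are an ordinary leaf $c$ and the leaf of $e$. The latter has depth $t(v)+a\ge t(c)=h$. This proves all four statements for bottom forks.

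Suppose now that $v$ has a fork child $c$. By (6) and Lemma 2, $c$ is tight and $g(c')=0$ for every other child $c'$. Since $c$ was any fork child, (a) follows by induction. Consider any child $c'\ne c$.

If $c'$ is a fork, it is tight, and $0=g(c')=1-t(v)$.

If $c'$ is a leaf, its link has length $K$. Then $a=K$, $\delta=0$, $b=1$ and $h=K+1$. If $c'$ were the leaf of $e$, a bottom fork at or below $c$ would be ordinary and tight, with depth at least $2>b$. This contradicts (c). So $c'$ is ordinary, and $t(v)+K\le h$ gives $t(v)=1$ and $t(c')=h$.

In both cases $t(v)=1$, and (b) and (d) follow. $\square$

Consider an ordinary tight branch. By Lemma 3, its bottom forks are pure and have depth $b$. Either its first link ends in a bottom fork, or that link has length one and every further fork in the branch is a child of its end. In both cases $b\le a+1$. Since $2a+b=p+2\ge5$, we obtain

$$a\ge2.$$

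We now distinguish two scenarios.

**Scenario 1:** *In some unfolding, an ordinary tight branch begins with a long channel $e'$.*

Let $u$ be the head of $e'$. It has depth $a\ge2$. By Lemma 3(b,c), $u$ is a pure fork of out-degree two, and $a=b$. Hence $p+2=3a$ and $h=2a$.

Now consider $T(e')$. Its root $u$ has two branches, and both are tight by (A). Their first links are whole channels, so they have length $a$. By Lemma 3(b,d), each ends in a fork with exactly two children, both leaves of depth at least $2a$. Thus $T(e')$ consists of six links of length $a$, and every leaf is a copy of a fork.

It follows that $D$ arises from a digraph $H$ on three vertices by replacing each edge with a path of length $a$. Every vertex of $H$ has out-degree two, though $H$ might have loops or parallel edges.

Let $x\ne y$ be vertices of $H$. Choose an edge $f$ entering $x$ and an edge $f'\ne f$ leaving $y$. In $D$, the distance from the first interior vertex of $f$ to the last interior vertex of $f'$ is

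$$2(a-1)+a\operatorname{dist}_H(x,y).$$

This is at most $p=3a-2$, so $(x,y)$ is an edge of $H$. Therefore $H$ is the complete digraph and $D\cong\Delta_a$, as required.

**Scenario 2:** *In every unfolding, every ordinary tight branch begins with a short channel.*

We derive a contradiction. Each vertex of $Z$ is the root of an unfolding, so (A) gives the following.

**(B)** *Every vertex of $Z$ is the tail of a short channel. In particular, no vertex of $Z$ is pure.*

**Lemma 4:** Suppose that $v\in Z$ has out-degree two and that a long channel leads from $v$ to $c$. Then every long channel with head $c$ has tail $v$.

**Proof:** Let $e'$ be any long channel with head $v$. Both branches of $T(e')$ are tight by (A). One of them begins with the given long channel from $v$ to $c$, so it is the special branch. Since $t(c)=a\ge2$, Lemma 3(b) shows that $c$ has exactly two children, both leaves. One of them is the leaf of $e'$.

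We have shown that $c$ has out-degree two and is the tail of every long channel with head $v$. At least one such channel exists, because $v\in Z$. Also $c\in Z$. We may therefore repeat the argument with $v$ and $c$ exchanged, which proves the lemma. $\square$

Pure forks exist, by (A) and Lemma 3. For the rest of the proof, fix a long channel $e$ **whose tail is pure**, and work in $T(e)$. Let $s$ be the number of ordinary tight branches.

By Lemma 3(a,d), all terminal links in tight branches have length $a$, with at most one exception. If the exception exists, call it $f_0$. In that case the special branch is tight and $f_0$ starts at the tail of $e$. Since that tail is pure, the channel of $f_0$ is long.

Call a terminal link $f$, starting at a fork $v$, a *feeder* if it has these three properties:

- **(F1)** $f$ lies in no tight branch.
- **(F2)** $f$ is a proper initial part of its channel. In particular, its length is at most $a-1$.
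- **(F3)** If $f$ has length $a-1$, then $v\in Z$ and $v$ has out-degree at least three.

**Lemma 5:** There are at least $2s-1$ feeders. If the special branch is not tight, there are at least $2s$.

**Proof:** In each ordinary tight branch, choose a bottom fork and two links leaving it. These links have length $a\ge2$. Mark the last interior vertex of each.

This marks $2s$ distinct vertices of $D$. Each has out-degree one, and its out-neighbour is a fork. Hence no channel contains two marked vertices. If $f_0$ exists and its channel contains a marked vertex, remove that mark. It now suffices to find, for each remaining marked vertex $w$, a feeder whose channel contains $w$.

Let $u$ be the fork at which the link containing $w$ starts. It is pure by Lemma 3(c). By (A), some tight branch $B$ is different from the branch containing $w$. Let $y$ be the vertex of depth one in $B$, and let $P$ be a shortest path from $y$ to $w$ in $D$.

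The path $P$ descends in $B$ until it first uses a non-tree edge, which it must do to reach $w$. That edge ends a terminal link of $B$. By Lemma 3(d), $P$ has by then used at least $h-1$ edges. If the link has length $a$, then $P$ has arrived in $Z$. Otherwise the link is $f_0$. As $w$ is not on the channel of $f_0$, the path must continue to the head of that channel, which is in $Z$. In either case, $P$ has a final segment $Q$ from some $z'\in Z$ to $w$, of length at most

$$p-(h-1)=a-1.$$

Let $v$ be the last fork on $Q$, and let $R$ be the part of $Q$ from $v$ to $w$. Suppose that $R$ used only tree edges. Then $v$ would be the nearest fork above $w$, namely $u$, and $R$ would have length $a-1$. This would give $z'=u$, contrary to (B).

So $R$ contains a non-tree edge. The part of $R$ up to and including the first such edge is a terminal link $f$. The channel of $f$ consists of $R$ followed by the edge leaving $w$. It contains $w$, and (F2) holds. The link $f$ is shorter than $a$, and $f\ne f_0$ because its channel contains $w$. So (F1) holds.

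Finally, suppose that $f$ has length $a-1$. Then $f=R=Q$, so $v=z'\in Z$. The channel of $f$ is long, and its head $c$ is the out-neighbour of $w$. A long channel also leads from $u$ to $c$, and $u\ne v$ by (B). By Lemma 4, $v$ cannot have out-degree two. This proves (F3). $\square$

We now charge one half to each feeder. Define

$$\psi(v)=\varphi(v)+\tfrac12\,\#\{\text{feeders whose leaf is at or below }v\},$$

and put $\gamma(c)=\psi(c)-t(v)$ for a child $c$ of $v$. As in (6), for any chosen child $c$,

$$\psi(v)=\psi(c)+\sum_{c'\ne c}\gamma(c').\tag{9}$$

By (8) and (F2), every leaf has $\gamma\le-\delta$, and every ordinary leaf has $\psi\le\delta+\tfrac32$. The leaf of a feeder of length $\ell$ has $\gamma=\ell-K+\tfrac12$.

**Lemma 6:**

(a) If an ordinary fork $v$ has the leaf of a feeder below it, then $\psi(v)\le0$.

(b) Every special fork $v\ne z$ has $\psi(v)\le\tfrac32$.

**Proof:** We use induction from the leaves upward. An ordinary fork child $c$ of $v$ has $\psi(c)\le1$. Indeed, either $\psi(c)=\varphi(c)$ or (a) applies to $c$. Hence $\gamma(c)\le0$. So in (9), every child other than a special fork has $\gamma\le0$. Also, every ordinary child has $\psi\le\delta+\tfrac32$.

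(a) All children of $v$ are ordinary. If some fork child $c$ has the leaf of a feeder below it, then $\psi(v)\le\psi(c)\le0$. We may therefore assume that $\psi=\varphi$ on all fork children, and that a feeder $f$ starts at $v$.

If $f$ has length at most $a-2$, its leaf has $\gamma\le-\delta-\tfrac32$. Choosing any other child in (9) gives $\psi(v)\le0$.

Suppose then that $f$ has length $a-1$, so that its leaf has $\gamma=-\delta-\tfrac12$. If $v$ has a fork child $c$, then

$$\psi(v)\le\varphi(c)-\delta-\tfrac12.$$

This is negative if $c$ is not tight. If $c$ is tight, then $t(c)\ge2$, and Lemma 3(b,c) gives $b=t(c)\ge2$. Thus $\delta\ge1$, and the expression is again negative.

It remains to treat the case where all children of $v$ are leaves. By (F3), $v\in Z$ and $v$ has at least three children. By (B), some link $f'$ leaving $v$ has a short channel. We have $f'\ne f$, since the channel of $f$ is long by (F2). The length of $f'$ is at most $a-1$, and it is at most $a-2$ if $f'$ is a feeder. In both cases its leaf has $\gamma\le-\delta-1$. Choosing a third child in (9), we get

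$$\psi(v)\le\left(\delta+\tfrac32\right)+\left(-\delta-\tfrac12\right)+(-\delta-1)=-\delta\le0.$$

(b) The fork $v$ has exactly one special child. If that child is a fork $c$, then $\psi(v)\le\psi(c)\le\tfrac32$. Otherwise it is the leaf of $e$, which has $\gamma=-\delta$. Choosing an ordinary child in (9) gives $\psi(v)\le(\delta+\tfrac32)-\delta=\tfrac32$. $\square$

We can now finish Scenario 2. Let $j$ be the number of feeders. By (7),

$$m-rK+\frac j2=\sum_{c\text{ child of }z}\psi(c).$$

Each tight branch contributes exactly 1 to the sum, by (F1). A branch consisting of one terminal link contributes $\psi=\gamma\le0$. Any other ordinary branch contributes at most 0: by Lemma 6(a) if it contains a feeder, and because it is not tight if it contains none.

If the special branch is tight, Lemma 5 gives

$$m-rK\le s+1-\frac{2s-1}{2}=\frac32.$$

If it is not tight, Lemmas 5 and 6(b) give

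$$m-rK\le s+\frac32-\frac{2s}{2}=\frac32.$$

Both contradict (4). Thus only Scenario 1 occurs, and Theorem 2 is proved. $\square$

**Corollary 1:** Let $2\le r\le N-1$, and write $N-1=qr+\rho$ with $0\le\rho<r$. The least diameter of a strongly connected digraph with $N$ vertices and $N-1+r$ edges is

$$2q+\min\{\rho,2\},$$

except when $r=4$ and $N\equiv3\pmod{12}$. In that case it is $2q+1$, and only $\Delta_{(N+3)/6}$ attains it.

**Proof:** The flower with $\rho$ parts equal to $q+1$ and $r-\rho$ parts equal to $q$ has diameter $2q+\min\{\rho,2\}$. Diameter one is impossible, because $N-1+r\le2N-2<N(N-1)$.

If $\rho=0$ and $q\ge2$, then $N>r(q-1)+2$, so Theorem 2 excludes diameter at most $2q-1$. Its exception does not arise, since that would require $r=4$ and $N-1\equiv2\pmod4$.

If $\rho\ge1$, then (2) excludes diameter at most $2q$.

If $\rho\ge2$, then $N>rq+2$. By Theorem 2, diameter $2q+1$ is attained only by $\Delta_a$ with $3a=2q+3$. This digraph has the prescribed order and size exactly when $r=4$, $N=4q+3$ and $3\mid q$. $\square$

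The other sizes are elementary. For $m=N$ the digraph is a cycle. For $2N-2\le m<N(N-1)$ the least diameter is two, and the complete digraph has diameter one.

### 3.3. Summary of Inferences

For $q\ge1$ and a network of cycle rank $r\ge2$:

- With diameter at most $2q$, the largest possible order is $rq+1$.
- With diameter at most $2q+1$, the largest possible order is $rq+2$. So allowing one more transfer makes room for only one more bank, however large $r$ is.
- The sole exception is diameter $2q+1$ with $r=4$ and $3\mid q$. There the subdivided triangle has order $rq+3$.

## 4. NUMERICAL RESULTS

Table 1 compares Theorem 1 with the earlier expressions. The orders 31 and 16,406 are those of strongly connected components reported in [1].

**Table 1.** Number of edges in a minimal $p$-Clan

| $N$ | $p$ | Formula (1) | Bound (2) | Best flower | $m^*(N,p)$ |
|---|---|---|---|---|---|
| 7 | 3 | 10 | 10 | 11 | **11** |
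| 15 | 7 | 18 | 18 | 19 | **18** |
| 31 | 5 | 42 | 42 | 45 | **45** |
| 1,000 | 3 | 1,665 | 1,665 | 1,997 | **1,997** |
| 16,406 | 5 | 22,967 | 22,967 | 24,607 | **24,607** |
| 16,406 | 6 | 32,806 | 21,874 | 21,874 | **21,874** |

Safaei and Sergienko also report branch-and-bound values for $N\le10$, which they do not certify as optimal. These agree with the exact values except at $(N,p)=(9,3)$, $(10,3)$ and $(10,6)$. The true minima there are 15, 17 and 12, each one less than the reported value.

## 5. CONCLUSIONS

We have determined $m^*(N,p)$ for all parameters. For odd $p\ge3$, the number of edges per vertex in a large minimal $p$-Clan tends to $1+2/(p-1)$, whereas Goldberg's bound gives $1+2/p$. Flowers are optimal except in one explicit family, where the optimum is unique.

We have not classified all optimal digraphs in the remaining cases. Also, when edges may only be deleted from a given CB network, Theorem 1 supplies a lower bound that the particular network need not attain.

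## Appendix A: Even Diameter

For completeness, we derive Goldberg's bound (2) for even $p=2K-2\ge2$ and $r\ge2$. It is equivalent to $m\le rK$.

If $a\ge K$, then (5), whose proof does not use parity, gives $m\le2K(r-1)-(r-2)K=rK$.

If $a<K$, put $\delta=K-a$, so that $h=K+\delta$. Define $\varphi$ and $g$ as in Section 3.2. Every leaf has $g\le-\delta$, and every ordinary leaf has $\varphi\le\delta$. By (6), every bottom fork has $\varphi\le0$. By (6) and induction, the same then holds for every fork, including the root. Thus $m-rK=\varphi(z)\le0$. $\square$
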